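# Turing meets the Truncated SVD: Sharp Limits for Approximating the Pseudoinverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boche, Fono and Kutyniok proved that no Turing machine approximates the pseudoinverse with bounded error on a ball of matrices around zero. We determine how far this barrier extends when the machine may toss coins, need not halt, and may offer several candidates of which only one has to be accurate. On such a ball of $m\times n$ matrices, the best worst-case probability of reaching any fixed finite error with $s$ candidates is $\min\{1,s/(\min(m,n)+1)\}$, even in the Banach–Mazur setting. We also find the optimal errors for the least squares problem and the condition number.

Our main result covers every effectively closed input domain, for algorithms that must handle all points of the domain, computable or not. It expresses the optimal error through the truncations of the singular value decomposition at large gaps. The formula is exact for the pseudoinverse, its norm, the condition number, the least squares residual and the norm of the least squares solution. For the solution vector it determines the error up to a factor of two, and exactly if the domain is invariant under unitary changes of the unknown.

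## 1 Introduction

The pseudoinverse [10] is the standard tool for linear systems that have no solution or more than one. In practice it is obtained from a singular value decomposition (SVD): one looks for a pronounced gap among the singular values and discards those below it [5, 6]. This procedure carries no universal guarantee, since a small singular value cannot be told apart from zero at any finite precision.

Boche, Fono and Kutyniok [2, Theorem 6] showed that every other procedure shares this defect. For $m,n\ge2$ and inputs of norm at most $\sqrt2$, no Banach–Mazur computable function stays within a bounded distance of the pseudoinverse. The same holds for four related functions, and the least squares residual cannot be approximated with error below $1/4$.

Several related results are known. Ziegler and Brattka [14] showed that knowledge of the rank makes linear systems effectively solvable. Ziegler [13] introduced lower bounds on discrete advice for exact linear algebra and proved that the rank requires $(\min(m,n)+1)$-fold advice. His method detects iterated discontinuities. Kihara and Pauly [7] classified scalar division with and without a bound on the quotient, and Driessen and van de Ven [4] studied approximate rank constructively. Bastounis, Hansen and Vlačić [1] developed deterministic and probabilistic error thresholds, called breakdown epsilons, for convex optimization.

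We ask for the exact thresholds of the pseudoinverse. How much is gained by advice, by randomness, or by restricting the inputs? On effectively closed domains, the answer is that truncating the SVD at large gaps is optimal.

### 1.1 Problem Statement

Fix $m,n\ge1$ and put $r=\min(m,n)$. We write $\|\cdot\|$ for the Euclidean norm, which is the Frobenius norm on matrices, and $\|\cdot\|_{\rm op}$ for the spectral norm. For $A\in\mathbb C^{m\times n}$ and $b\in\mathbb C^m$ we study the six functions of [2]:

- I. $f^\dagger(A)=A^\dagger$
- II. $f^{\|\dagger\|}(A)=\|A^\dagger\|$
- III. $f_{\rm lsq}(A,b)=\|AA^\dagger b-b\|$
- IV. $f_{\text{lsq-m}}(A,b)=A^\dagger b$
- V. $f_{\text{lsq-n}}(A,b)=\|A^\dagger b\|$
- VI. $\kappa(A)=\|A\|\,\|A^\dagger\|$

Throughout, $h$ is one of these functions, $x$ is its input $A$ or $(A,b)$, and $D$ is a nonempty set of inputs. We seek the least error $E_k(h,D)$ that a machine can guarantee on $D$ with $k$ candidate answers. We also seek the best success probability at smaller errors.

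### 1.2 Contributions

The theorem of [2] bounds $E_1$ from below on one ball. We strengthen it as follows.

- Theorem 4 gives $E_k$ on every ball around zero, for all six functions and all $k$, together with sharp bounds on the success probability. The lower bounds hold in the Banach–Mazur setting. Already for $k=1$, the constant $1/4$ of [2] improves to the optimal value $1/\sqrt2$.
- Theorem 7, our main result, determines $E_k(h,D)$ on every effectively closed domain for all functions except IV. The domain need not be bounded or described by polynomials. For IV the theorem gives $E_k$ up to a factor of two, and exactly under unitary invariance. Here algorithms must handle all points of $D$.
- For the pseudoinverse on such domains, everything depends on one integer, which counts gaps among singular values (Corollary 9). This integer can exceed what discontinuity arguments detect (Remark 10). On arbitrary domains, bounding $\|A^\dagger\|_{\rm op}$ from above is as hard as computing $A^\dagger$ (Proposition 11). This corrects two statements about special domains in [2].
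- Under a known bound $\|A^\dagger b\|\le R$, the optimal error for the least squares solution with $k\le r$ candidates is $R/\sqrt k$ (Corollary 13).

The threshold $r+1$ for the rank is Ziegler's, and our diagonal test matrices follow [2] and [13, Example 17]. To our knowledge, the error formulas and the characterization by gaps are new.

### 1.3 Outline

Section 2 fixes the model of computation. Section 3 states and discusses the results, and the Appendix proves them.

## 2 Digital Computations

A Turing machine accesses a real input through rational approximations. We use the standard framework of [8, 12] and identify $\mathbb C^d$ with $\mathbb R^{2d}$.

### 2.1 Computable Analysis

**Definition 1.**

- A *name* of $x$ is a sequence $(q_i)_{i\ge0}$ of rational points with $\|q_i-x\|\le2^{-i}$.
- A sequence $(x_i)$ is *computable* if one machine produces a name of $x_i$ from $i$.
- A function is *Banach–Mazur computable* if it takes computable sequences to computable sequences.
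- A set is *effectively closed* if its complement is the union of a computable sequence of open balls with rational centers and radii. Empty balls are allowed.

Any computable list of equations and non-strict inequalities between everywhere defined computable functions describes an effectively closed set. Examples are sparsity patterns, Toeplitz structure, positive semidefiniteness and computable norm bounds.

### 2.2 Candidates and Randomness

**Definition 2.** A *$k$-candidate algorithm* is a Turing machine that reads a name of $x$ and prints at most $k$ rational points during a possibly infinite run. It *$\varepsilon$-succeeds* if some printed point $c$ satisfies $\|c-h(x)\|<\varepsilon$. A *probabilistic* algorithm may also toss fair coins.

We let $E_k(h,D)\in[0,\infty]$ be the infimum of all $\varepsilon$ for which a deterministic $k$-candidate algorithm $\varepsilon$-succeeds on every name of every $x\in D$.

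**Remark 3.** The position of an accurate candidate is $k$-fold advice as in [13], except that it may depend on the name. Candidates can also be traded for randomness. For $s\le k$, choose $s$ of the $k$ output positions uniformly at random and print only those. This turns a successful deterministic $k$-candidate algorithm into an $s$-candidate algorithm with success probability at least $s/k$.

## 3 Main Results

We begin with the domains considered in [2] and then pass to general domains.

### 3.1 Sharp Banach–Mazur Non-Approximability

Let $\alpha,\beta>0$ be computable. Let $\mathcal B$ be the set of inputs with $\|A\|\le\alpha$ and, where $b$ occurs, $\|b\|\le\beta$.

**Theorem 4.** *For $k\ge1$, the optimal error $E_k(h,\mathcal B)$ is as follows.*

| Function | $k<r$ | $k=r$ | $k>r$ |
|---|---|---|---|
| I, II, IV, V | $\infty$ | $\infty$ | $0$ |
| III | $\beta/(2k)$ | $\beta/(2r)$ | $0$ |
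| VI | $\infty$ | $1/2$ | $0$ |

*Moreover, let $s\ge1$.*

1. *If $0<\varepsilon<E_k(h,\mathcal B)$, there is a computable sequence $(x_i)$ in $\mathcal B$ with the following property. For every probabilistic machine that prints at most $s$ points on each input $i$, there are infinitely many $i$ at which it $\varepsilon$-succeeds for $x_i$ with probability at most $s/(k+1)$.*
2. *If $\varepsilon>E_{k+1}(h,\mathcal B)$, some probabilistic $s$-candidate algorithm $\varepsilon$-succeeds on all of $\mathcal B$ with probability at least $\min\{1,s/(k+1)\}$.*

**Remark 5.** The machine in part 1 may depend on the sequence. Taking $k=s=1$ therefore shows that every Banach–Mazur computable $\hat h$ satisfies
$$\sup_{x\in\mathcal B}\|h(x)-\hat h(x)\|\ge E_1(h,\mathcal B).$$
For $r\ge2$ and $\alpha=\beta=\sqrt2$, this is [2, Theorem 6] with $1/\sqrt2$ in place of $1/4$. A constant function attains the error $1/\sqrt2$. Other norms are treated in Remark 12.

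### 3.2 The Optimal Error on Effectively Closed Domains

Write $A=\sum_{i=1}^r\sigma_iu_iv_i^H$ with $\sigma_1\ge\dots\ge\sigma_r\ge0$, and put $\sigma_0=\infty$ and $\sigma_{r+1}=0$. For $0\le p\le\operatorname{rank}A$, let
$$A^{[p]}=\sum_{i\le p}\sigma_iu_iv_i^H .$$
Let $x^{[p]}$ be the input $x$ with $A$ replaced by $A^{[p]}$.

**Definition 6.** A *gauge* is a computable function $\gamma$ from the positive integers to the positive rationals with $\gamma(t)\le1/(2t)$. An index $p\in\{0,\dots,r\}$ is a *$\gamma$-gap* of $x$ if some integer $t\ge1$, called a *witness*, satisfies
$$\|x\|<t,\qquad\sigma_p>1/t,\qquad\sigma_{p+1}<\gamma(t).$$
The *$k$-fold jump* of $h$ on $D$ is
$$J_k(h,D)=\inf_{\gamma}\ \sup_{\substack{x\in D\\ p_0<\dots<p_k\ \gamma\text{-gaps of }x}}\ \min_{1\le j\le k}\big\|h(x^{[p_j]})-h(x^{[p_{j-1}]})\big\|,$$
where the infimum runs over all gauges and an empty supremum is $0$.

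The rank of $A$ is always a gap, and it is the largest one. The truncation at a gap does not depend on the choice of SVD. Decreasing the gauge can only remove gaps.

**Theorem 7.** *Let $k,s\ge1$.*

1. *On every domain $D$ we have $E_k(h,D)\le J_k(h,D)$. If $h\ne f_{\text{lsq-m}}$, then $E_k(h,D)\le\frac12J_k(h,D)$.*
2. *Let $D$ be effectively closed and $0<\varepsilon<\frac12J_k(h,D)$. Then every probabilistic $s$-candidate algorithm $\varepsilon$-succeeds with probability at most $s/(k+1)$ on some name of some $x\in D$.*
3. *Let $D$ be effectively closed, and suppose that $(A,b)\in D$ implies $(AU,b)\in D$ for every unitary $U$. Then $E_k(f_{\text{lsq-m}},D)=J_k(f_{\text{lsq-m}},D)$.*

*In particular, on every effectively closed domain,*
$$E_k(h,D)=\tfrac12J_k(h,D)\qquad\text{for the functions I, II, III, V and VI.}$$

**Remark 8.** For these five functions and effectively closed $D$, randomness achieves nothing beyond the guessing in Remark 3. If $E_{k+1}<\varepsilon<E_k$, the best worst-case success probability with $s$ candidates is exactly $\min\{1,s/(k+1)\}$.

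For IV, the factor of two cannot be removed in general. On the scalar domain $\{(a,b):0\le b\le a\le1\}$ we have $J_1=1$ and $E_1=1/2$, whereas part 3 gives $E_1=J_1$ on invariant domains.

Parts 2 and 3 require algorithms to handle non-computable inputs too. Some such convention is necessary, since an effectively closed set may contain no computable point.

### 3.3 Description of the Computability Breakdown

For a set $D$ of matrices, define its *gap number* by
$$g(D)=\min_\gamma\ \max_{A\in D}\ \#\{\gamma\text{-gaps of }A\}\in\{1,\dots,r+1\}.$$

**Corollary 9.** *Let $D$ be effectively closed and let $h$ be I or II.*

1. *$E_k(h,D)=\infty$ for $k<g(D)$, and $E_k(h,D)=0$ for $k\ge g(D)$. For every $\varepsilon>0$, the best worst-case success probability with $s$ candidates is $\min\{1,s/g(D)\}$.*
2. *$g(D)=1$ if and only if there is a computable $F:\mathbb N\to\mathbb N$ with $\|A^\dagger\|_{\rm op}\le F(t)$ whenever $A\in D$ and $\|A\|<t$.*
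3. *If $D$ lies in a real algebraic set of dimension $d$, then $g(D)\le d+1$.*

Thus the structure of an effectively closed class of matrices matters only through the singular values it permits. Taking the minimum of two gauges also gives $g(D_1\cup D_2)=\max\{g(D_1),g(D_2)\}$. In the worst case, it is therefore of no use to be told which of two such classes contains the input.

**Remark 10.** The gap number detects more than discontinuity. Put $a_e=2^{-T}$ if the $e$-th Turing machine halts after exactly $T$ steps, and $a_e=0$ if it never halts. Consider
$$D=\{0\}\cup\{2^{-e}\operatorname{diag}(1,a_e):e\in\mathbb N\}.$$
This set is compact and has a computable distance function, so it is effectively closed. The pseudoinverse is continuous on $\{0\}$ and on the discrete set $D\setminus\{0\}$. Hence the discontinuity method of [13] cannot exclude two-fold advice.

Nevertheless $g(D)=3$. For any gauge there are arbitrarily large $e$ with $0<a_e<\gamma(2^e+1)$, because otherwise the halting problem would be decidable. For large such $e$, the indices $0,1,2$ are all gaps.

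On domains that are not closed, the rank still provides a characterization. The scalar prototype of the next statement is [7, Proposition 5].

**Proposition 11.** *For any set $D$ of matrices and any $k\ge1$, the following are equivalent.*

- (a) *For some $s$, a probabilistic $s$-candidate algorithm prints an upper bound for $\|A^\dagger\|_{\rm op}$ with probability greater than $s/(k+1)$, on every name of every $A\in D$.*
- (b) *A deterministic $k$-candidate algorithm prints $\operatorname{rank}A$ on every name of every $A\in D$.*
- (c) *There are $k$ machines such that, on every name of every $A\in D$, one of them outputs a name of $A^\dagger$.*

*The equivalence also holds when the machines receive the index $i$ of a fixed computable sequence $(A_i)$ instead of a name.*

**Remark 12.** We note three consequences.

First, the pseudoinverse is computable on the matrices of any fixed rank. This agrees with [14] but not with the discussion in [2, Section 3.3].

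Second, [2, Proposition 17] asserts computability on the matrices whose nonzero entries exceed a fixed threshold in modulus. This fails for $r\ge2$. For a large integer $c$, that class contains the computable sequence $c\left(\begin{smallmatrix}1&1\\1&1+a_e\end{smallmatrix}\right)$, padded with zeros. The ranks of these matrices decide the halting problem, so even a finite error is unattainable.

Third, let $r\ge2$ and define II or VI with another norm. A Banach–Mazur computable approximation with bounded error on $\mathcal B$ would give upper bounds for $\|A_i^\dagger\|_{\rm op}$ along every computable sequence of nonzero matrices in $\mathcal B$. Then $\kappa$ would be computable along every such sequence. This is impossible, since the hard sequence for $\kappa$ and $k=1$ in the proof of Theorem 4 consists of nonzero matrices.

### 3.4 Least Squares with a Known Bound on the Solution

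A known bound on $A^\dagger$ makes $A^\dagger$ computable. A known bound on $A^\dagger b$ has a much weaker effect.

**Corollary 13.** *Let $R>0$ be computable and $D_R=\{(A,b)\in\mathcal B:\|A^\dagger b\|\le R\}$. For $1\le k\le r$,*
$$E_k(f_{\text{lsq-m}},D_R)=\frac R{\sqrt k},\qquad E_k(f_{\text{lsq-n}},D_R)=\frac R{2k}.$$
*Both errors are $0$ for $k>r$.*

In particular, no deterministic algorithm with one candidate has a smaller worst-case error than the constant answer $0$ for the solution vector.

## Appendix

We first collect elementary facts about truncations. For an integer $t\ge1$, let $K_t$ be the set of all inputs of norm at most $t$ whose matrix has no singular value in $(0,1/t)$. This set is compact. It is not required to lie in $D$.

**Lemma 14.**

- (a) *The distance $\|h(x^{[q]})-h(x^{[p]})\|$ does not decrease when the interval $[p,q]$ is enlarged. The value $h(x^{[p]})$ is nondecreasing in $p$ for II, V and VI, and nonincreasing for III.*
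- (b) *The function $h$ is continuous on $K_t$. The value $h(x)$ is computable from a name of $x$ together with $\operatorname{rank}A$.*
- (c) *Fix a gauge. From a name of $x$ one can enumerate its gaps $p$ and compute $h(x^{[p]})$ for each of them.*

*Proof.* (a) We have
$$(A^{[p]})^\dagger=\sum_{i\le p}\sigma_i^{-1}v_iu_i^H,\qquad f_{\rm lsq}(x^{[p]})^2=\|b\|^2-\sum_{i\le p}|u_i^Hb|^2 .$$
The summands in the first formula are mutually orthogonal, and so are their products with $b$. This proves the claim for I and IV. The monotonicity of the four scalar functions follows from the same formulas and the monotonicity of $\|A^{[p]}\|$. It implies the claim about distances for these functions.

(b) Singular values are computable, since they are $1$-Lipschitz and can be approximated for rational matrices. Let $\chi_t:[0,\infty)\to\mathbb R$ be the continuous function that vanishes on $[0,1/(4t^2)]$, equals $1/\lambda$ for $\lambda\ge1/t^2$, and is affine in between. Put
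$$G_t(A)=\chi_t(A^HA)A^H=\sum_i\chi_t(\sigma_i^2)\,\sigma_i\,v_iu_i^H .$$
Effective polynomial approximation of $\chi_t$ on bounded intervals shows that $G_t$ is continuous and computable, uniformly in $t$.

If $A$ has no singular value in $(0,1/t)$, then $G_t(A)=A^\dagger$. This gives continuity on $K_t$. Given $p=\operatorname{rank}A$, search for $t$ with $\sigma_p>1/t$ and evaluate $G_t(A)$. All six functions are computable from $x$ and $A^\dagger$.

(c) The inequalities that define a gap are strict, hence semi-decidable. If $t$ witnesses the gap $p$, then $(A^{[p]})^\dagger=G_t(A)$ and $A^{[p]}=AG_t(A)A$. ∎

### Proof of Theorem 4

**Upper bounds.** For $k>r$, run the procedure of Lemma 14(b) in parallel for the assumed ranks $0,\dots,r$, and let each run print at most one approximation. The run with the true rank achieves any prescribed accuracy.

For VI and $k=r$, do this for the ranks $2,\dots,r$ and also print $1/2$. This suffices because $\kappa=0$ in rank zero and $\kappa=1$ in rank one.

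For III, divide $[0,\beta]$ into $k$ equal intervals and print approximations of their midpoints. Part 2 follows from Remark 3.

**Test inputs.** Let $k\le r$ and let $\varepsilon$ be smaller than the entry in the table. By enlarging $\varepsilon$ we may assume that it is rational.

We use inputs $z_0,\dots,z_k$ with rational diagonal matrices and a fixed computable $b$. The input $z_{j+1}$ arises from $z_j$ by replacing the first zero on the diagonal with a rational $a\in(0,\alpha/r)$. All these inputs lie in $\mathcal B$. We arrange the following property:

$(*)$ Given $z_0,\dots,z_j$ with $j<k$, every sufficiently small $a$ puts $h(z_{j+1})$ at distance greater than $2\varepsilon$ from each of $h(z_0),\dots,h(z_j)$.

- For I, II, IV and V, start from $A=0$. Let $b$ have its first $r$ entries equal to $\beta/\sqrt r$ and the others zero. Then $\|h(z_{j+1})\|\to\infty$ as $a\to0$.
- For VI and $k<r$, start from a matrix whose only nonzero entry is the first diagonal entry, a rational in $(0,\alpha/r)$. Then $\kappa(z_{j+1})\to\infty$ as $a\to0$.
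- For VI and $k=r$, start from $A=0$. The first step changes $\kappa$ by $1>2\varepsilon$. The later steps are as in the previous case.
- For III, start from $A=0$. Let $b_j=\frac\beta k\sqrt{(k-j+1)^2-(k-j)^2}$ for $j\le k$, and $b_j=0$ otherwise. Then $\|b\|=\beta$ and $h(z_j)=\beta(1-j/k)$. These values are $\beta/k>2\varepsilon$ apart.

The values $h(z_j)$ are computable from the diagonal entries. Hence a suitable $a$ below any given positive bound can be found by search.

**The sequence.** Let $M_0,M_1,\dots$ be an effective list of the probabilistic machines in which each occurs infinitely often. For given $i$ and $z_j$, the following statement is semi-decidable:

$(S_j)$ On input $i$, the machine $M_i$ prints a point at distance less than $\varepsilon$ from $h(z_j)$ with probability greater than $s/(k+1)$.

To define $x_i$, start at $z_0$ and proceed in stages $T=1,2,\dots$. At each stage, perform one more step of the test of $(S_j)$ for the current point $z_j$. If the test is confirmed at stage $T$ and $j<k$, move to a point $z_{j+1}$ as in $(*)$ with $a<2^{-T}$.

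Let $x_i$ be the last point reached. The point held after stage $T$ is within $2^{-T}$ of $x_i$, so $(x_i)$ is a computable sequence.

Suppose that $M_i$ prints at most $s$ points on input $i$ and succeeds for $x_i$ with probability greater than $s/(k+1)$. Then the test at the last point is confirmed. So the last point is $z_k$, and $(S_0),\dots,(S_k)$ all hold. The $\varepsilon$-balls around $h(z_0),\dots,h(z_k)$ are disjoint. The expected number of printed points therefore exceeds $s$, a contradiction.

This proves part 1 for every $\varepsilon$ below the entry in the table. Taking $s=k$ and a deterministic machine shows that $E_k(h,\mathcal B)$ is at least that entry. ∎

### Proof of Theorem 7

We first evaluate $J_k$ for the functions I and II.

**Lemma 15.** *Let $h$ be I or II and let $D$ be arbitrary. Then $J_k(h,D)=0$ for $k\ge g(D)$, and $J_k(h,D)=\infty$ for $k<g(D)$.*

*Proof.* If $k\ge g(D)$, some gauge makes the supremum in Definition 6 empty.

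Let $k<g(D)$. Given a gauge $\gamma$ and a positive integer $M$, put $\gamma'(t)=\min\{\gamma(t),1/(M+rt)\}$. Some $A\in D$ has $k+1$ gaps for $\gamma'$, and these are also gaps for $\gamma$. If $p<q$ are two of them and $t$ witnesses $p$ for $\gamma'$, then
$$\|(A^{[q]})^\dagger-(A^{[p]})^\dagger\|\ \ge\ \|(A^{[q]})^\dagger\|-\|(A^{[p]})^\dagger\|\ \ge\ \frac1{\sigma_{p+1}}-rt\ >\ M .$$
Hence the supremum is infinite for every $\gamma$. ∎

#### The Algorithm

*Proof of part 1.* Assume $J_k<\infty$. Choose a rational $\rho>J_k$ and a gauge for which the supremum in Definition 6 is below $\rho$.

On a name of $x$, enumerate the gaps and *accept* the first one found. If $p$ is the gap accepted most recently, search for a gap $q>p$ with
$$\|h(x^{[q]})-h(x^{[p]})\|>\rho .$$
Accept $q$ if it is found, and repeat. These searches are effective by Lemma 14(c). By the choice of the gauge, at most $k$ gaps are accepted.

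Let $p$ be the last accepted gap. The rank is a gap, it is at least $p$, and the truncation at the rank is $x$ itself. Since the final search never ends,
$$\|h(x)-h(x^{[p]})\|\le\rho .$$
Printing a sufficiently close approximation of the value at each accepted gap gives $E_k\le\rho$.

For II, V and VI, Lemma 14(a) places $h(x)$ in the interval $[h(x^{[p]}),\,h(x^{[p]})+\rho]$. We therefore add $\rho/2$ to each candidate and obtain $E_k\le\rho/2$. For III we subtract $\rho/2$. Now let $\rho$ decrease to $J_k$.

For I we have $J_k\in\{0,\infty\}$ by Lemma 15, so the bounds $J_k$ and $J_k/2$ coincide. ∎

#### A Successful Algorithm Also Approximates the Truncations

The lower bounds rest on the following observation. An algorithm that works on $D$ must print accurate answers, within a computable time, for all points of $K_t$ that are close enough to $D$. This holds even for points outside $D$. The proof adapts the usual compactness argument for computable moduli of continuity [8, 12].

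We use the convention that in its first $T$ steps a machine tosses at most $T$ coins and reads no entries beyond $q_0,\dots,q_T$.

For each $i$, fix effectively a rational cubic grid $\Gamma_i$ in the input space such that every point is within $2^{-i-1}$ of $\Gamma_i$. A *$T$-prefix for $y$* is a tuple $(q_0,\dots,q_T)$ with $q_i\in\Gamma_i$ and $\|q_i-y\|\le2^{-i}$ for all $i\le T$.

**Lemma 16.** *Let $D$ be effectively closed, and let $\varepsilon>0$ and $\pi\ge0$ be rational. Suppose that an algorithm $\varepsilon$-succeeds with probability greater than $\pi$ on every name of every point of $D$. Then there is a computable function $t\mapsto T(t)$ with the following property.*

*Let $y\in K_t$ satisfy $\operatorname{dist}(y,D)\le2^{-T(t)}$, and let $w$ be a $T(t)$-prefix for $y$. With probability greater than $\pi$, the first $T(t)$ steps on $w$ produce a candidate at distance less than $\varepsilon$ from $h(y)$.*

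*Proof.* Let $U_0,U_1,\dots$ be a computable sequence of rational open balls whose union is the complement of $D$. Let $S(t,T)$ be the statement that, for every $y\in K_t$ and every $T$-prefix $w$ for $y$, at least one of the following holds:

- (A) The closed ball of radius $2^{-T}$ around $y$ lies in one of $U_0,\dots,U_T$.
- (B) With probability greater than $\pi$, the first $T$ steps on $w$ produce a candidate at distance less than $\varepsilon$ from $h(y)$.

*The statement $S(t,T)$ is decidable.* All relevant prefixes have entries of norm at most $t+1$. So there are finitely many of them, and we can simulate the algorithm on each with all $2^T$ coin sequences. The set $K_t$ and the graph of $h$ are first-order definable over the real field with rational coefficients; for $h$ this follows from the four Penrose equations. Thus $S(t,T)$ is a first-order sentence about the real field that we can write down effectively. Such sentences are decidable by Tarski's theorem [11].

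*For each $t$, the statement $S(t,T)$ holds for some $T$.* Otherwise, choose a counterexample $(y_T,w_T)$ for every $T$. The set $K_t$ is compact, and each entry of a prefix has only finitely many possible values. Along a subsequence, $y_T$ therefore converges to some $y\in K_t$, and each entry of $w_T$ is eventually constant. The limiting entries form a name $q$ of $y$.

If $y\notin D$, then $y$ lies in some open ball $U_i$. So (A) holds for all large $T$ in the subsequence, a contradiction.

If $y\in D$, the algorithm succeeds on $q$ with probability greater than $\pi$. It already does so within some finite number $T_0$ of steps. These steps involve finitely many possible candidates, and for large $T$ in the subsequence they are the same on $w_T$ as on $q$. By Lemma 14(b), $h(y_T)\to h(y)$. Hence each of these candidates that is accurate for $y$ is also accurate for $y_T$ when $T$ is large. So (B) holds, again a contradiction.

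Let $T(t)$ be the least $T$ for which $S(t,T)$ holds. This function is computable. If $\operatorname{dist}(y,D)\le2^{-T(t)}$, then (A) is impossible because $D$ is closed. So (B) holds. ∎

To the function $T$ of Lemma 16 we associate the gauge
$$\gamma(t)=\min\Big\{\frac1{2t},\ \frac{2^{-T(t)-1}}r\Big\}.\tag{1}$$
If $t$ witnesses a $\gamma$-gap $p$ of $x$, then
$$x^{[p]}\in K_t\qquad\text{and}\qquad\|x-x^{[p]}\|\le\sqrt r\,\sigma_{p+1}<2^{-T(t)-1}.\tag{2}$$

#### The Lower Bounds

*Proof of part 2.* By enlarging $\varepsilon$ we may assume that it is rational. Suppose that an $s$-candidate algorithm succeeds with probability greater than $\pi=s/(k+1)$ on all names of all points of $D$. Apply Lemma 16 and take the gauge (1).

Since $J_k>2\varepsilon$, some $x\in D$ has gaps $p_0<\dots<p_k$ whose consecutive values $h(x^{[p_j]})$ are more than $2\varepsilon$ apart. By Lemma 14(a), these values are pairwise more than $2\varepsilon$ apart.

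Let $q_i$ be a point of $\Gamma_i$ nearest to $x$. Then $q=(q_i)$ is a name of $x$. Let $t_j$ witness $p_j$. For $i\le T(t_j)$, (2) gives
$$\|q_i-x^{[p_j]}\|\le2^{-i-1}+2^{-T(t_j)-1}\le2^{-i}.$$
So $q$ begins with a $T(t_j)$-prefix for $x^{[p_j]}$. By (2), Lemma 16 applies to this point.

Consequently, for each $j$, the algorithm running on the one name $q$ prints a point of the open $\varepsilon$-ball around $h(x^{[p_j]})$ with probability greater than $\pi$. These $k+1$ balls are disjoint. The expected number of candidates thus exceeds $(k+1)\pi=s$, a contradiction.

Taking $s=k$ gives $E_k\ge J_k/2$. Together with part 1, this proves the final assertion of the theorem. ∎

*Proof of part 3.* Let $h=f_{\text{lsq-m}}$. By part 1 it suffices to exclude a deterministic $k$-candidate algorithm that $\varepsilon$-succeeds on $D$ for a rational $\varepsilon<J_k$. Suppose that one exists. Apply Lemma 16 with $\pi=0$ and take the gauge (1).

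There is an $x\in D$ with gaps $p_0<\dots<p_k$ such that the vectors
$$d_j=h(x^{[p_j]})-h(x^{[p_{j-1}]}),\qquad1\le j\le k,$$
all have norm greater than $\varepsilon$. The vectors $h(x^{[p_0]}),d_1,\dots,d_k$ are mutually orthogonal. Let $t_j$ witness $p_j$, and put $T_j=T(t_j)$.

For $\tau\in\{\pm1\}^k$, obtain $x_\tau$ from $x$ by replacing $v_i$ with $\tau_jv_i$ whenever $p_{j-1}<i\le p_j$. This multiplies $A$ on the right by a unitary matrix. So $x_\tau\in D$, and $x_\tau$ has the same gaps and witnesses as $x$. The truncation $y_j=x_\tau^{[p_j]}$ depends only on $\tau_1,\dots,\tau_j$, and
$$h(y_j)=h(x^{[p_0]})+\sum_{i=1}^j\tau_id_i .$$
For every choice of signs and every $l\ge j$, (2) gives
$$\|y_l-y_j\|\le\|x_\tau-y_j\|<2^{-T_j-1}.\tag{3}$$

We choose the signs and a name of $x_\tau$ in stages $j=0,\dots,k$. At stage $j$, the signs $\tau_1,\dots,\tau_j$ are fixed, and hence so is $y_j$. For each $i\le T_j$ for which $q_i$ is not yet fixed, let $q_i$ be a point of $\Gamma_i$ nearest to $y_j$. By (3), such an entry is within $2^{-i}$ of $x_\tau$ and of every $y_l$ with $l\ge j$, whatever the later signs are.

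It follows that $(q_0,\dots,q_{T_j})$ is a $T_j$-prefix for $y_j$. By Lemma 16, the algorithm prints on this prefix a candidate $c_j$ with $\|c_j-h(y_j)\|<\varepsilon$. If $j<k$, choose $\tau_{j+1}$ so that
$$\operatorname{Re}\langle c_j,\tau_{j+1}d_{j+1}\rangle\le0 .$$
After stage $k$, complete $q$ to a name of $x_\tau$.

For $l>j$, orthogonality gives
$$\operatorname{Re}\langle h(y_l)-c_j,\ \tau_{j+1}d_{j+1}\rangle\ge\|d_{j+1}\|^2 .$$
Hence $\|h(y_l)-c_j\|\ge\|d_{j+1}\|>\varepsilon$, and so $c_l\ne c_j$. The algorithm therefore prints $k+1$ distinct candidates on a name of $x_\tau\in D$, a contradiction. ∎

### Proof of Corollary 9

Part 1 follows from Theorem 7, Lemma 15 and Remark 3.

For part 2, suppose first that $F$ exists. We may assume $F\ge1$. For the gauge $\gamma(t)=\min\{1/(2t),1/F(t)\}$, every gap $p$ of a matrix in $D$ has $\sigma_{p+1}=0$. So the rank is the only gap.

Conversely, suppose that the rank is the only $\gamma$-gap of every matrix in $D$. Let $A\in D$ and $\|A\|<t_0$, and define $t_{p+1}=\lfloor1/\gamma(t_p)\rfloor+1$. This sequence is increasing. We claim that $\sigma_p>1/t_p$ for all $p\le\operatorname{rank}A$. This is clear for $p=0$. If it holds for some $p<\operatorname{rank}A$, then $p$ is not a gap, and so $\sigma_{p+1}\ge\gamma(t_p)>1/t_{p+1}$. Hence $F(t_0)=t_r$ is a computable bound.

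For part 3, we may assume $d<r$. Singular values are semialgebraic functions, and semialgebraic maps do not increase dimension. A semialgebraic subset of $\mathbb R^{d+1}$ of dimension at most $d$ lies in the zero set of a nonzero polynomial [3, Section 2.8]. Thus, for each choice of $d+1$ indices, the corresponding singular values satisfy a nonzero polynomial relation $P=0$ throughout $D$.

Let $N\ge1$ bound the total degrees of these finitely many polynomials. Put $\gamma(t)=\delta t^{-N}$ with a rational $\delta\in(0,1/2]$. Suppose that $A\in D$ has gaps $p_0<\dots<p_{d+1}$. Then the positive numbers $z_j=\sigma_{p_j}$, for $1\le j\le d+1$, satisfy
$$z_1<\delta,\qquad z_j<\delta z_{j-1}^N\quad(j\ge2).$$

Let $P$ be the relation for these indices. Among its monomials, take $z^\mu$ with the lexicographically least exponent, comparing the last coordinate first. For any other monomial $z^\nu$ of $P$, let $j$ be the last index with $\nu_j\ne\mu_j$. Then $\nu_j>\mu_j$. If $j=1$, we get $z^\nu/z^\mu\le z_1<\delta$. If $j\ge2$, we get $z^\nu/z^\mu\le z_jz_{j-1}^{-N}<\delta$.

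For $\delta$ small enough, depending only on the finitely many polynomials, the term with $z^\mu$ therefore outweighs all the others. This contradicts $P(z)=0$, so $g(D)\le d+1$. ∎

### Proof of Proposition 11

(a)⇒(b). To each rational $M$ assign an integer $p(M)$ by a fixed procedure. First replace $M$ by $\max\{M,1\}$. Then approximate each singular value within $1/(4M)$ and count the approximations that exceed $1/(2M)$. If $M\ge\|A^\dagger\|_{\rm op}$, every nonzero singular value is at least $1/M$, so $p(M)=\operatorname{rank}A$.

We now enumerate the likely answers, a classical device [9]. For each integer $p$, let $\pi_p$ be the probability that some printed $M$ has $p(M)=p$. Simulating finite runs approximates $\pi_p$ from below. Print $p$, once, as soon as $\pi_p>s/(k+1)$ is verified. Since $\sum_p\pi_p\le s$, at most $k$ integers are printed. By (a), the rank is among them.

(b)⇒(c). The $j$-th machine waits for the $j$-th candidate and uses it as the rank in Lemma 14(b).

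(c)⇒(a). Run the $k$ machines in parallel. When one of them outputs its first entry $q_0$, print a rational number greater than $\|q_0\|+1$. This gives (a) with $s=k$ and success probability $1$.

The same arguments apply to the index of a computable sequence, since the index provides a name. ∎

### Proof of Corollary 13

The SVD gives
$$\|A^\dagger b\|=\sup_{j\in\mathbb N}\big\|(A^HA+2^{-j}I)^{-1}A^Hb\big\| .$$
The right side is a supremum of uniformly computable functions, so $D_R$ is effectively closed. It is also invariant under $(A,b)\mapsto(AU,b)$ for unitary $U$. By Theorem 7, it suffices to evaluate $J_k$. For $k>r$, no input has $k+1$ gaps, and so $J_k=0$.

Let $k\le r$. For IV, the $k$ increments in Definition 6 are orthogonal, and their squared norms sum to at most $R^2$. Thus $J_k\le R/\sqrt k$. For V, the increments sum to at most $R$, so $J_k\le R/k$.

For the reverse inequalities, fix a gauge $\gamma$ and a vector $\xi\in\mathbb R^k$ with $\|\xi\|=R$. Choose $0<a_1<\gamma(1)$. Then successively choose integers $t_j>1/a_j$ and numbers $0<a_{j+1}<\gamma(t_j)$. Put
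$$A=\operatorname{diag}(a_1,\dots,a_k,0,\dots,0),\qquad b=(a_1\xi_1,\dots,a_k\xi_k,0,\dots,0)^T .$$
If $a_1$ is small enough, then $x=(A,b)$ lies in $D_R$ and $\|x\|<1$. The indices $0,\dots,k$ are then all $\gamma$-gaps, and
$$(A^{[j]})^\dagger b=(\xi_1,\dots,\xi_j,0,\dots,0)^T .$$
The choice $\xi_j=R/\sqrt k$ makes every increment of IV have norm $R/\sqrt k$. The choice $\xi_j=R\sqrt{2j-1}/k$ makes every increment of V equal to $R/k$. Since $\gamma$ was arbitrary,
$$J_k(f_{\text{lsq-m}},D_R)=\frac R{\sqrt k},\qquad J_k(f_{\text{lsq-n}},D_R)=\frac Rk .$$
Theorem 7 now gives the stated errors. ∎
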